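# A Short Proof That the Truncated Mean Is Optimal Against Adversarial Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Kong (WWW 2025) study how to aggregate $n$ binary reports when $k$ of them are adversarial and the rest are truthful but arbitrarily correlated. Their main theorem says that, below an explicit threshold on $k/n$, the $k$-truncated mean minimizes the worst-case regret under L1 loss, and it gives that regret in closed form. We prove the theorem from scratch with one pointwise inequality and one five-row table.

The proof also covers $n=3k$, where the original lower-bound construction does not reach the claimed value. The truncated mean is optimal throughout the stated range. The regret formula holds except at $(n,k)=(3,1)$, where it is false in general and we give the correct value. The same inequality yields their L2 theorem under two further conditions, neither of which can be dropped.

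## 1 Introduction

Nine inspectors send you a pass-or-fail verdict on a bridge. Two of them are being paid to mislead you, and you cannot tell which two. The other seven are honest, but they may all be relying on the same flawed survey. What should you conclude from the nine verdicts?

A familiar answer is to delete the two lowest and the two highest reports and average the other five. Guo and Kong [5] showed that this rule, the truncated mean, is exactly optimal when adversaries are not too numerous. Their criterion is worst-case regret against a benchmark that sees the truthful reports and knows how they are correlated.

Most of the work in their proof goes into locating the worst case. They start from an arbitrary information structure and move probability mass, in two rounds for each state, until they reach a particular four-point structure.

This search is unnecessary. Whatever the adversaries do, each mistake by a truthful expert costs the truncated mean at most $1/(n-2k)$, and the expected number of mistakes does not depend on the correlations. It remains only to write down one case in which no aggregator does better.

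### 1.1 Summary of Results

**L1 Loss.** Theorem 4.2 is the main theorem of [5], where it has the same number. We keep its hypothesis and correct its regret formula at $(n,k)=(3,1)$. The two proofs compare as follows.

| Step | Guo and Kong [5] | This paper |
|---|---|---|
| Upper bound | Reduction to a worst case by monotonicity, convexity and mass shifting (their Lemma A.4) | Expectation of one pointwise inequality |
| Lower bound | Four-point case, whose benchmark can err when $n=3k$ | Five-row table, whose benchmark never errs unless $(n,k)=(3,1)$ |

The proof is in Appendices A and B.1 and uses no outside result.

**L2 Loss.** Lemma A.4 of [5] also supports the adversarial L2 theorem there. Theorem 4.3 shows that the same inequality replaces it in that role too.

## 2 Related Work

**Robust Information Aggregation.** The regret criterion is due to Arieli, Babichenko and Smorodinsky [1]. Arieli, Babichenko, Talgam-Cohen and Zabarnyi [2] study the present model without adversaries and show that the random dictator is optimal when there are many experts. Two observations that we use come from that setting: the random dictator's loss depends only on the marginals, and the marginals constrain the number of high reports only through its conditional means. Recent work treats quantal-response experts [6], prior-agnostic forecasts [4] and quantile reports [8]. Those are different models, and we know of no other proof of the theorem of [5].

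**Adversarial Information Aggregation.** The closest work is [5], to which the model and both theorems are due. Our proof also owes it two ideas.

- Our table is a variant of its bad information structure (Definition A.3 there). The new ingredient is a movable support point.
- For two side results, its Appendices B.2 and D bound a loss by an affine function of the report counts. Our upper bound is the two-state form of the step in its Appendix D, which [5] does not use for the main theorem. That step is stated for three or more states, where it can fail pointwise: for $n=7$, $k=1$ and counts $(4,3,0)$, it requires $3/5\ge 3/4$.

Pairing outcomes that an observer cannot distinguish is the standard two-point argument of Le Cam [3]. Lugosi and Mendelson [7] prove a different optimality property of trimmed means, for mean estimation from corrupted samples.

## 3 Problem Statement

We use the model of [5]. The state $\omega\in\{0,1\}$ has prior $\mu=\Pr[\omega=1]$, and $\bar\mu=1-\mu$. Of the $n$ experts, $k=\gamma n$ are adversarial. We are in the adversarial setting, so $k\ge1$. We also take $n>2k$, as the definition of the truncated mean requires.

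Each truthful expert $i$ reports a signal $s_i\in\{L,H\}$, where
$$\Pr[s_i=H\mid\omega=1]=a,\qquad \Pr[s_i=H\mid\omega=0]=b.$$
Signals are informative: $\mu a>\bar\mu b$ and $\bar\mu(1-b)>\mu(1-a)$. An *information structure* $\theta\in\Theta$ is any joint distribution of the state and the signals with these marginals.

Let $x_T$ be the number of truthful $H$ reports. An adversarial strategy $\sigma\in\Sigma$ sees the state and the truthful reports and adds between $0$ and $k$ further $H$ reports, possibly at random. An aggregator $f$ sees only the total $x$, which satisfies $x_T\le x\le x_T+k$. It outputs a possibly random $f(x)\in[0,1]$.

**Robust Aggregation Paradigm.** For a loss $\ell$, define
$$R(f,\theta,\sigma)=\mathbb E\,\ell(f(x),\omega)-\min_g\mathbb E\,\ell(g(x_T),\omega),\qquad R(\Theta,\Sigma)=\inf_f\sup_{\theta,\sigma}R(f,\theta,\sigma).$$
The minimizing $g$ is the *benchmark*. An aggregator is *optimal* if it attains the infimum. The L1 loss is $|y-\omega|$ and the L2 loss is $(y-\omega)^2$.

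Throughout, we write
$$m=n-2k,\qquad r_0=\frac{(n-k)\,\bar\mu b}{m},\qquad r_1=\frac{(n-k)\,\mu(1-a)}{m},\qquad r=r_0+r_1 .$$

## 4 Theoretical Results

This section states the results. Complete proofs are in the appendices.

### 4.1 L1 Loss

**Definition 4.1 ($k$-truncated mean).** The $k$-truncated mean $t(x)$ is $(x-k)/m$, clipped to the interval $[0,1]$.

**Theorem 4.2.** *Suppose that*
$$\gamma\le\min\left(\frac a{1+a},\ \frac{1-b}{2-b},\ \frac{\mu a-\bar\mu b}{\mu+\mu a-\bar\mu b},\ \frac{\bar\mu(1-b)-\mu(1-a)}{\bar\mu+\bar\mu(1-b)-\mu(1-a)}\right).\tag{1}$$
*Then the $k$-truncated mean is optimal under L1 loss. If $(n,k)\neq(3,1)$, the regret is*
$$R(\Theta,\Sigma)=r=\frac{(1-\gamma)\bigl(1-\bar\mu(1-b)-\mu a\bigr)}{1-2\gamma}.$$
*If $(n,k)=(3,1)$, the regret is $\max(r_0,r_1)$.*

Condition (1) amounts to $r\le\min(\mu,\bar\mu)$. In words, the loss $r$ is no worse than that of always guessing the likelier state.

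**Proof Sketch.**

- *Upper bound.* If $w$ truthful experts are wrong, the truncated mean loses at most $w/m$. The expectation of $w/m$ is always $r$.
- *Lower bound.* We exhibit a case in which $x_T$ reveals the state, while mass $r$ in state $0$ and mass $r$ in state $1$ produce the same values of $x$. The benchmark loses nothing, and every aggregator loses at least $r$.

**Discussion.** In [5] the value $r$ is stated without exception. However, $n=3$, $k=1$, $\mu=0.5$, $a=0.9$, $b=0.1$ satisfies (1), and there $r=0.2$ while the regret is $0.1$.

**Hard Aggregators.** The rule that outputs $1$ with probability $t(x)$ and $0$ otherwise is the $k$-ignorance random dictator of [5]. It has the same expected L1 loss as $t$. Under (1) it is therefore optimal among aggregators that must output a decision.

### 4.2 L2 Loss

Put $\alpha=r_1/\mu$ and $\beta=r_0/\bar\mu$. Reading $0/0$ as $\mu$, let
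$$p=\frac{\mu\alpha}{\mu\alpha+\bar\mu(1-\beta)},\qquad q=\frac{\mu(1-\alpha)}{\mu(1-\alpha)+\bar\mu\beta}.$$

**Theorem 4.3.** *If $\alpha+\beta\le1$ and $n\ne3k$, then $f^*=p+(q-p)\,t$ is optimal under L2 loss, and the regret is*
$$V=\bar\mu\bigl[(1-\beta)p^2+\beta q^2\bigr]+\mu\bigl[\alpha(1-p)^2+(1-\alpha)(1-q)^2\bigr].$$

**Discussion.** These are the aggregator and the regret of [5, Theorem 4.8] in different notation. That theorem assumes only $\alpha\le1$ and $\beta\le1$. Appendix B.2 shows that the conclusion can fail if either of our two conditions is removed.

## 5 Conclusion

The truncated mean is optimal because its loss is controlled by the number of truthful mistakes, and one explicit case forces the same regret on every aggregator. We have not determined the optimal L2 aggregator when $n=3k$ or $\alpha+\beta>1$. We also do not treat the non-adversarial or multi-state results of [5].

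## A Auxiliary Tools

**Counting mistakes.** Let $w$ be the number of truthful experts who are wrong. Thus $w=x_T$ in state $0$, and $w=n-k-x_T$ in state $1$. By linearity of expectation, every information structure satisfies
$$\Pr[\omega=1]=\mu,\qquad \mathbb E[w\mathbf 1_{\omega=0}]=mr_0,\qquad \mathbb E[w\mathbf 1_{\omega=1}]=mr_1.\tag{2}$$
Conversely, any distribution of $(\omega,w)$ on $\{0,1\}\times\{0,\dots,n-k\}$ that satisfies (2) comes from an information structure. Choose the $w$ mistaken experts uniformly at random. Each truthful expert then errs with probability $\mathbb E[w\mid\omega]/(n-k)$, which is $b$ in state $0$ and $1-a$ in state $1$.

**The hypothesis.** Let $\varepsilon=\bar\mu b+\mu(1-a)$, so that $r=(1-\gamma)\varepsilon/(1-2\gamma)$. The last two bounds in (1) are $\frac{\mu-\varepsilon}{2\mu-\varepsilon}$ and $\frac{\bar\mu-\varepsilon}{2\bar\mu-\varepsilon}$. Their denominators are positive because signals are informative. Clearing them turns these two conditions into
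$$r\le\mu,\qquad r\le\bar\mu.\tag{3}$$
The first two conditions say $r_1\le\mu$ and $r_0\le\bar\mu$, which follow from (3).

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.2

**Upper bound.** In state $0$ we have $x\le w+k$, so $t(x)\le w/m$. In state $1$ we have $x\ge n-k-w$, so $t(x)\ge1-w/m$. Hence
$$|t(x)-\omega|\le w/m.\tag{4}$$
By (2), the expected loss of $t$ is at most $r$. Its regret is therefore at most $r$.

**Lower bound.** Swapping the two states, together with $L$ and $H$, exchanges $r_0$ and $r_1$. So assume $r_0\le r_1$. Let $j=m-1$ if $m=k\ge2$, and let $j=m$ otherwise. Then $m/2\le j\le m$, and $j\ne k$ unless $(n,k)=(3,1)$. Put $s=mr_0/j$, so that $s\le 2r_0\le r$.

Let every adversary report $H$ in state $0$ and $L$ in state $1$, and draw $(\omega,w)$ from the following table. When $j=m$, the last two rows are the same outcome and their probabilities add.

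| Row | Probability | $\omega$ | $w$ | $x_T$ | $x$ |
|---|---|---|---|---|---|
| 1 | $\bar\mu-s$ | $0$ | $0$ | $0$ | $k$ |
| 2 | $r-s$ | $1$ | $m$ | $k$ | $k$ |
| 3 | $s$ | $0$ | $j$ | $j$ | $k+j$ |
| 4 | $s$ | $1$ | $m-j$ | $k+j$ | $k+j$ |
| 5 | $\mu-r$ | $1$ | $0$ | $k+m$ | $k+m$ |

- *The table is feasible.* The probabilities are nonnegative by (3) and $s\le r$. The two states have masses $\bar\mu$ and $\mu$. The rest of (2) reads $js=mr_0$ and $m(r-s)+(m-j)s=mr-js=mr_1$.
- *Every aggregator loses at least $r$.* At any fixed $x$, its expected losses in the two states sum to $1$. Since $\bar\mu-s\ge r-s$, rows 1 and 2 cost it at least $r-s$. Rows 3 and 4 cost it $s$.
- *The benchmark loses nothing if $j\ne k$.* In that case $\omega=0$ exactly when $x_T\in\{0,j\}$, because $k\ge1$ and $j\le m$.

So every aggregator has regret at least $r$ in this case. This proves the theorem for all $(n,k)\ne(3,1)$.

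**The correction at $(n,k)=(3,1)$.** Here $j=m=1$ and $s=r_0$. The rule that answers $1$ exactly when $x_T\ge1$ errs only in row 3. The table therefore forces regret at least $r-r_0=\max(r_0,r_1)$.

For the matching upper bound, take any $\theta$, and put $u_i=\Pr[\omega=0,w=i]$ and $v_i=\Pr[\omega=1,w=i]$. By (2), $u_1+2u_2=r_0$ and $v_1+2v_2=r_1$. By (3), $u_0\ge\bar\mu-r_0\ge r_1\ge v_2$, and likewise $v_0\ge u_2$. So the benchmark loses
$$\min(u_0,v_2)+\min(u_1,v_1)+\min(u_2,v_0)=v_2+\min(u_1,v_1)+u_2 .$$
By (4), $t$ loses nothing when $w=0$, so its expected loss is at most $u_1+u_2+v_1+v_2$. Its regret is thus at most $\max(u_1,v_1)\le\max(r_0,r_1)$. ∎

### B.2 Proof of Theorem 4.3

**Upper bound.** Since $\alpha+\beta\le1$, we have $p\le\mu\le q$. Let $z=|t(x)-\omega|$. By convexity of the square,
$$(f^*(x)-\omega)^2\le\begin{cases}p^2+z\,(q^2-p^2),&\omega=0,\\ (1-q)^2+z\,\bigl((1-p)^2-(1-q)^2\bigr),&\omega=1.\end{cases}\tag{5}$$
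Both coefficients of $z$ are nonnegative. By (4) and (2), $\mathbb E[z\mid\omega=0]\le\beta$ and $\mathbb E[z\mid\omega=1]\le\alpha$. Hence the expected loss of $f^*$, and so its regret, is at most $V$.

**Lower bound.** We use the four-point case of [5]. Let $w=m$ with probability $\beta$ in state $0$ and with probability $\alpha$ in state $1$, and let $w=0$ otherwise. This satisfies (2). The adversaries act as in B.1.

Then $x_T\in\{0,m\}$ in state $0$ and $x_T\in\{k,k+m\}$ in state $1$. These sets are disjoint because $m\ne k$, so the benchmark loses nothing. The aggregator sees $x=k$ or $x=k+m$, where the posteriors are $p$ and $q$. The posterior minimizes expected squared loss, so every aggregator loses at least $V$. ∎

**The condition $\alpha+\beta\le1$ cannot be dropped.** Take $n=7$, $k=2$, $\mu=1/2$, $a=3/5$ and $b=2/5$. Then $\alpha=\beta=2/3$ and $V=2/9$. The structure $x_T=2+\omega$ is feasible and reveals the state, and the adversaries can always make $x=3$. Every aggregator then has regret at least $1/4>V$.

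**The condition $n\ne3k$ cannot be dropped.** Let $m=k$, with $\alpha,\beta>0$ and $\alpha+\beta<1$, so that $p<q$. The upper bound still applies. If $f^*$ had regret $V$ in some case, then (4) and (5) would be tight almost surely and the benchmark would lose nothing. Tightness forces $w/m=z\in\{0,1\}$. But then $x_T=k$ has positive probability in both states, so the benchmark's loss is positive, a contradiction. The regret is continuous on the compact set of feasible distributions of $(\omega,x_T,x)$, so its supremum is attained. Hence $R(\Theta,\Sigma)<V$.
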